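# Oracle Property of the Functional Adaptive Double-Sparsity Estimator: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When a scalar outcome is regressed on several sensor signals, one wants to learn which signals matter and at which times. Cao et al. (2023) introduced the functional adaptive double-sparsity (FadDoS) estimator for this purpose. Their main theorem asserts consistent variable selection, consistent identification of zero subregions, and pointwise normality with the oracle variance. We show that this theorem holds only vacuously: two of its hypotheses contradict each other, and it becomes false when either is removed. We therefore prove a corrected theorem. Once the bound on the covariates is relaxed, variable selection holds for the original estimator under the original tuning conditions. Zero subregions are recovered after a thresholding step. Normality with the oracle variance follows from a smaller group penalty and a short-range condition on the design. Counterexamples show that none of these three amendments can simply be omitted. The proof rests on one comparison of objective values and one stationarity equation.

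## 1 Introduction

Sensor studies often record many curves per subject together with one health outcome. In a scalar-on-function regression for such data, a coefficient function may vanish everywhere, which is called global sparsity, or on part of the domain, which is called local sparsity. An estimator has the oracle property of Fan and Li (2001) if it finds these zeros and estimates the rest as accurately as if the zeros had been known.

For finitely many parameters, Zou (2006) obtained this property with adaptive weights, and Poignard (2016) extended it to the sparse group lasso by weighting both groups and individual coefficients. Local sparsity of a coefficient function was studied by Zhou et al. (2013) and Lin et al. (2017), using SCAD-type penalties. Cao et al. (2023) treated both kinds of sparsity with a convex penalty whose weights are attached to whole covariates. Their Theorem 3 states the oracle property. Its proof passes to the limit of a localized objective function, invokes a theorem on convergence of minimizers, and then treats selection through the optimality conditions. We refer throughout to the arXiv version and its supplement, and make no claim about the wording of the journal version.

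Our aim is a simpler proof. Since the stated theorem turns out to be vacuous, what we prove is a corrected statement, not the original one with all its conclusions unchanged. There are three contributions. First, a one-line trace bound shows that the original hypotheses are incompatible. Second, we determine which conclusions survive when they are made compatible: global selection does, and the other two do not. Third, we prove all three conclusions for the thresholded estimator under amended conditions. No limiting objective function or theorem on convergence of minimizers is needed.

The individual devices are known. Deriving a rate from a comparison of objective values, and then selection from stationarity, is standard for the adaptive lasso; see Amann and Schneider (2018). Solving the stationarity equation for a linear functional is done by Fan and Li (2001) and van de Geer et al. (2014). Thresholding after a lasso fit appears in Meinshausen and Yu (2009). Lemma 1 uses the quasi-interpolation idea of de Boor and Fix (1973), and Lemma 2 uses the idea of Demko et al. (1984) for inverses of band matrices. Both lemmas are proved here.

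Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material at the end.

## 2 Methodology

### 2.1 Global and Local Sparsity

As in the proofs of Cao et al. (2023), we omit the intercept and consider

$$Y_i=\sum_{j=1}^J\langle X_{ij},\beta_j\rangle+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$, and $J$ and the $\beta_j$ are fixed. The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the covariates. We write $\|\cdot\|_p$ for both function and vector norms, $\|\cdot\|$ for the spectral norm, and $c$ for positive constants that do not depend on $n$.

Let $B(t)=(B_1(t),\dots,B_{M+d}(t))^T$ be the B-splines of degree $d$ with $M=M_n$ equal knot intervals and $(d+1)$-fold end knots. Global sparsity is described by $\mathcal A=\{l:\beta_l\not\equiv0\}$. Local sparsity is described by

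$$I_0(\beta_l)=\{t:|\beta_l(t)|\le D_lM^{-\delta}\}$$

and its complement $I_1(\beta_l)$, where $D_l>0$ is a constant and $\delta$ is the smoothness index in (A.2) below. A fixed $t$ belongs to $I_1(\beta_l)$ for all large $n$ exactly when $\beta_l(t)\ne0$. For a given $l$, let $\mathcal B$ index the B-splines supported in $I_1(\beta_l)$.

### 2.2 The FadDoS Estimator

Put $(U_j)_{ik}=\langle X_{ij},B_k\rangle$ and $U=(U_1,\dots,U_J)$. Let $\Phi$ and $\Omega$ be the Gram matrices of the $B_k$ and of the $B_k''$. Following the theory in Cao et al. (2023), we take the roughness parameter to be $\lambda_2^2$ and write

$$\|b_j\|_K=\{b_j^T(\Phi+\lambda_2^2\Omega)b_j\}^{1/2}.$$

The FadDoS estimator is $\hat\beta_j=B^T\hat b_j$, where $\hat b$ minimizes

$$L_n(b)=\frac1n\|Y-Ub\|_2^2+\sum_{j=1}^JP_j(b_j),\qquad P_j(b_j)=\frac{\lambda_1w_j^{(1)}}M\|b_j\|_1+\lambda_2w_j^{(2)}\|b_j\|_K. \tag{2}$$

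The weights are $w_j^{(1)}=\|\check\beta_j\|_1^{-a}$ and $w_j^{(2)}=\|\check\beta_j\|_2^{-a}$, for an initial estimator $\check\beta_j$ and a constant $a>0$. We set $\hat{\mathcal A}=\{j:\hat b_j\ne0\}$.

Criterion (2) is the one analyzed in their supplement. Their main text does not divide the loss by $n$; see the end of Section S1.5. Our proofs also apply if $M^{-1}\|b_j\|_1$ is replaced by the smaller norm $\|B^Tb_j\|_1$.

### 2.3 The Thresholded Estimator

We define $\hat\beta_j^\dagger=B^T\hat b_j^\dagger$ and $\hat{\mathcal A}^\dagger=\{j:\hat b_j^\dagger\ne0\}$, where

$$\hat b_{jk}^\dagger=\hat b_{jk}\,\mathbb I\big(|\hat b_{jk}|>M^{-1/2}\big). \tag{3}$$

This is again a spline, and it involves no further tuning parameter.

## 3 Asymptotic Properties

Write

$$r=(M/n)^{1/2},\qquad \rho=Mn^{-1/2},\qquad C=r^2U^TU,\qquad C_l=r^2U_l^TU_l.$$

The argument of Cao et al. (2023) relies on the following conditions.

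**(A.1)** $\|X_{ij}\|_2\le c_1$ almost surely.

**(A.2)** The derivative of order $\xi$ of each $\beta_j$ is Hölder continuous with exponent $\zeta\in[0,1]$, and $\delta=\xi+\zeta$ satisfies $5/2<\delta\le d$.

**(A.3)** $M\asymp n^{1/(2\delta-1)}$.

**(A.4)** With probability tending to one, all eigenvalues of $C$ lie in a fixed interval $[c_3,c_4]\subset(0,\infty)$.

**(A.5)** $\|\check\beta_j-\beta_j\|_2=O_p(\rho)$, and $\check\beta_j\not\equiv0$ with probability tending to one.

The first three are their numbered assumptions. They assume (A.4) for each $C_l$ just before their Theorem 2, and assert it for $C$ in their Lemma 2. We use it only as a hypothesis. Condition (A.5) is their consistency requirement on the initial estimator, which we need only in $L^2$. By (A.2) and (A.3),

$$M=o(n^{1/4}),\qquad nM^{-2\delta}\to0,\qquad M^{-\delta}=o(r). \tag{4}$$

In our notation, their tuning conditions are

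$$\frac{\lambda_1}r\to0,\qquad \lambda_2^2n^{1/2}\to0,\qquad \frac{\lambda_1}{r\rho^a}\to\infty,\qquad \frac{\lambda_2^2n^{1/2}}{\rho^a}\to\infty. \tag{T}$$

Their Theorem 3 concludes that, for $l\in\mathcal A$:

**(O1)** $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$.

**(O2)** $\mathbb P(\hat\beta_l(t)=0)\to1$ for $t\in I_0(\beta_l)$.

**(O3)** $\{\hat\beta_l(t)-\beta_l(t)\}/(r\Sigma_{lt}^{1/2})\xrightarrow{d}N(0,1)$ for $t\in I_1(\beta_l)$, where

$$\Sigma_{lt}=\sigma^2B_{\mathcal B}(t)^T\{(C_l)_{\mathcal{BB}}\}^{-1}B_{\mathcal B}(t).$$

We state (O3) in standardized form because $\Sigma_{lt}$ depends on $n$.

**Proposition 1.**

1. *Under (A.1), the smallest eigenvalue of $C_l$ is at most $c_1^2/(M+d)$. Hence (A.1) and (A.3) contradict (A.4), even when it is imposed only on $C_l$.*
2. *Conditions (A.1)–(A.3), (A.5) and (T) do not imply (O1).*

Thus the original theorem is vacuously true if the eigenvalue condition counts as a hypothesis, and false if it does not. Part 1 is an instance of the familiar ill-posedness of functional linear regression (Cardot et al., 2003; Hall and Horowitz, 2007).

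To retain the rate $r$, we keep (A.4), allow the law of the covariates to depend on $n$, and replace (A.1) by one of its consequences.

**(A.1′)** $\mathbb E\langle X_{ij},f\rangle^2\le c_1^2\|f\|_2^2$ for all $f\in L^2[0,1]$.

We call (A.1′) and (A.2)–(A.5) the *standing assumptions*. For the oracle variance we also use a short-range condition, which is not in Cao et al. (2023).

**(A.6)** $\|C-C^0\|=O_p(M^{-1/2})$ for a symmetric matrix $C^0=\operatorname{diag}(C^0_1,\dots,C^0_J)$ with $(C^0_j)_{kk'}=0$ whenever $|k-k'|>q$, where $q$ is fixed.

These conditions can hold together.

**Example 1.** Let $\psi_1,\dots,\psi_{M+d}$ be an orthonormal basis of the spline space, and let $X_{ij}=\sum_k\eta_{ijk}\psi_k$. The vectors $(\eta_{i1k},\dots,\eta_{iJk})$ are independent $N(0,R)$, where $R$ is a fixed nonsingular correlation matrix. Under (A.2) and (A.3), conditions (A.1′) and (A.4) hold, and

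$$\|C-R\otimes M\Phi\|=O_p(\rho). \tag{5}$$

Condition (A.6) holds when $R=I$. Condition (A.5) holds for the penalized spline estimator of Cardot et al. (2003) with second-derivative penalty and smoothing parameter $O(\rho^2)$.

We compare the estimator with the following spline approximant.

**Lemma 1.** *Under (A.2), there are splines $\beta_l^\alpha=B^T\alpha_l$, with $\alpha_l=0$ for $l\notin\mathcal A$, such that*

$$\|\beta_l^\alpha-\beta_l\|_\infty\le cM^{-\delta},\qquad \|(\beta_l^\alpha)''\|_\infty\le c,\qquad |\alpha_{lk}-\beta_l(t)|\le c/M\ \text{ if }B_k(t)\ne0.$$

Our basic tuning condition is

$$\lambda_1=o(r),\qquad \lambda_2=o(n^{-1/4}),\qquad \frac{\lambda_2}{r\rho^a}\to\infty. \tag{T$_0$}$$

It follows from (T), because $\lambda_2/(r\rho^a)=(\lambda_2^2n^{1/2}/\rho^a)/(\lambda_2M^{1/2})$ and $\lambda_2M^{1/2}\to0$. By (4), it implies $M(r+\lambda_2)\to0$. The first theorem therefore gives (O1) on the whole original tuning range.

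**Theorem 1 (Convergence and Global Selection).** *Under the standing assumptions and (T$_0$),*

$$\|\hat b-\alpha\|_2=O_p\{M^{1/2}(r+\lambda_2)\}=o_p(M^{-1/2}).$$

*The same bound holds for $\|\hat\beta_l-\beta_l\|_\infty$, and $\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$.*

Next fix $l\in\mathcal A$ and $t\in[0,1]$. Let $v$ be the vector equal to $B(t)$ in block $l$ and zero elsewhere. Define $u$ and $V_{lt}$ by

$$u_{\mathcal A}=(C_{\mathcal{AA}})^{-1}v_{\mathcal A},\qquad u_{\mathcal A^c}=0,\qquad V_{lt}=\sigma^2v^Tu.$$

Then $r^2V_{lt}$ is the conditional variance at $t$ of the least squares fit on the active covariates.

**Theorem 2.** *Suppose that the standing assumptions and (T$_0$) hold, together with either*

*(i) $\lambda_1+\lambda_2=o(n^{-1/2})$, or*

*(ii) (A.6) and $\lambda_2=o(r)$.*

*Then, for every $l\in\mathcal A$ and $t\in[0,1]$,*

$$\frac{\hat\beta_l(t)-\beta_l(t)}{rV_{lt}^{1/2}}\xrightarrow{d}N(0,1).$$

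Theorem 2 also covers the zeros of $\beta_l$, where it gives $\mathbb P(\hat\beta_l(t)=0)\to0$, the opposite of (O2). The next proposition shows that (O2) and (O3) fail within the original tuning range.

**Proposition 2.** *Consider Example 1, with any initial estimator satisfying (A.5). In parts 1 and 2, let $J=1$, $\delta\ge9/2$ and $\beta_1\not\equiv0$, and let $a,\lambda_1,\lambda_2$ be arbitrary subject to (T).*

1. *If $\beta_1(t)=0$, then $\mathbb P(\hat\beta_1(t)=0)\to0$.*
2. *If $\beta_1(t)\ne0$ and $\lambda_2/r\to\infty$, then $|\hat\beta_1(t)-\beta_1(t)|/r\to\infty$ in probability. Condition (T) allows $\lambda_2/r\to\infty$ for every $a$, and forces it for $a\le1$.*
3. *Let $J=2$, $R_{12}=1/2$, $\beta_1=\beta_2\equiv1$, $a=2$ and $\lambda_1=\lambda_2=n^{-1/2}/\log n$. Then (T) holds, but the ratio in (O3) converges to $N(0,4/3)$.*

The cause of part 1 is that $w_l^{(1)}$ does not depend on $k$. The original proof needs $\lambda_1w_l^{(1)}/r\to\infty$ for $k\notin\mathcal B$, and needs the same quantity to tend to zero for $k\in\mathcal B$. Thresholding removes this conflict.

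**Theorem 3 (Corrected Oracle Property).** *Under the standing assumptions and (T$_0$), the estimator (3) has the following properties.*

1. *(Global selection) $\mathbb P(\hat{\mathcal A}^\dagger=\mathcal A)\to1$.*

   *(Local selection) For every $l$, $\mathbb P\{\hat\beta_l^\dagger(t)=0\text{ for all }t\in I_0(\beta_l)\}\to1$.*

2. *If also (A.6) holds and $\lambda_2=o(r)$, then at every $t$ with $\beta_l(t)\ne0$,*

$$\Big(\frac nM\Big)^{1/2}\,\frac{\hat\beta_l^\dagger(t)-\beta_l(t)}{\Sigma_{lt}^{1/2}}\xrightarrow{d}N(0,1).$$

*If $\hat b$ is replaced in (3) by the least squares refit on $\hat{\mathcal A}$, both parts hold without the condition $\lambda_2=o(r)$. In that case (T) can be kept unchanged.*

All hypotheses of Theorem 3 hold in Example 1 with $R=I$ and $\lambda_1=\lambda_2=r/\log n$, for every $a>0$ and all coefficient functions satisfying (A.2). The local statement is simultaneous in $t$, whereas (O2) is pointwise.

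## 4 Conclusion

Under compatible assumptions, FadDoS selects the right covariates, but its covariate-wise weights do not yield the stated oracle property. Theorem 3 restores the three conclusions by thresholding, reducing $\lambda_2$ and adding (A.6). Omitting any one of these makes the theorem false, by Theorem 2, Proposition 2(2) and Proposition 2(3), respectively. The last two also apply to $\hat\beta^\dagger$, because thresholding asymptotically leaves the estimate unchanged where $\beta_l(t)\ne0$.

One limitation is inherited from the original eigenvalue condition. By the proof of Proposition 1, it forces $n^{-1}\sum_i\|X_{il}\|_2^2$ to grow at least like $M$. Our positive results therefore concern designs that become richer with $n$. We do not prove an oracle property for a fixed covariate law satisfying (A.1).

---

# Supplementary Material

## S1 Proofs

We use the following basic properties of B-splines (de Boor, 2001). They are nonnegative, sum to one, are $d-1$ times continuously differentiable, and satisfy $\int B_k\le1/M$. The support $S_k$ of $B_k$ consists of at most $d+1$ adjacent knot intervals. On each knot interval, $d+1$ consecutive B-splines are nonzero, and they form a basis of the polynomials of degree at most $d$.

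After a knot interval is rescaled to unit length, only finitely many such bases occur. Equivalence of norms on polynomials, applied on each interval, therefore gives for $f=B^Tb$

$$\|f\|_2\asymp M^{-1/2}\|b\|_2,\qquad \|f''\|_2\le cM^{3/2}\|b\|_2,\qquad |b_k|\le c\sup_{S_k}|f|,\qquad \|B_k''\|_\infty\le cM^2. \tag{S1}$$

Whenever (A.4) and (A.5) are assumed, we work on the events described there, whose probabilities tend to one.

### S1.1 Proof of Proposition 1

*Proof of 1.* By the Cauchy–Schwarz inequality,

$$\operatorname{tr}C_l=\frac Mn\sum_{i,k}\langle X_{il},B_k\rangle^2\le\frac Mn\sum_{i,k}\Big(\int B_k\Big)\Big(\int X_{il}^2B_k\Big)\le\frac1n\sum_i\|X_{il}\|_2^2\le c_1^2.$$

The matrix $C_l$ has $M+d$ nonnegative eigenvalues, so the claim follows.

*Proof of 2.* Take $J=1$, $\beta_1\equiv1$ and $X_{i1}(t)=\pm\cos2\pi t$ with independent fair signs. This model is not identifiable, which (A.1)–(A.3) permit. The choice $\lambda_1=r/\log n$, $\lambda_2=n^{-1/4}/\log n$ satisfies (T). Take any nonzero initial estimator with $\|\check\beta_1\|_2=O_p(1)$, for instance the ideal choice $\check\beta_1=\beta_1$, which satisfies (A.5). Since $Y=\epsilon$,

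$$L_n(b)-L_n(0)\ge\Big(\lambda_2w_1^{(2)}-2\Big\|\frac1n\sum_i\epsilon_iX_{i1}\Big\|_2\Big)\|B^Tb\|_2.$$

The norm inside the parentheses is $O_p(n^{-1/2})$. Hence $\hat b=0$ with probability tending to one. ∎

### S1.2 Proof of Lemma 1

By (S1) and the Hahn–Banach theorem, the map $B^Tb\mapsto b_k$ extends to a linear functional $\Lambda_k$ on $C[0,1]$ with $|\Lambda_kf|\le c\sup_{S_k}|f|$. Put $\alpha_{lk}=\Lambda_k\beta_l$. For every polynomial $p$ of degree at most $d$,

$$\beta_l^\alpha-p=\sum_k\Lambda_k(\beta_l-p)\,B_k.$$

Let $p$ be the Taylor polynomial of $\beta_l$ at $t$, of degree $\xi$, $1$ or $0$. For the boundedly many $k$ with $t\in S_k$, the coefficient $\Lambda_k(\beta_l-p)$ is then $O(M^{-\delta})$, $O(M^{-2})$ or $O(M^{-1})$, respectively, uniformly in $t$.

In the first case, evaluate the identity at $t$. In the second, differentiate it twice at $t$ and use (S1). In the third, the coefficient equals $\alpha_{lk}-\beta_l(t)$. This gives the three bounds. ∎

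### S1.3 Proof of Theorem 1

Write $Y=U\alpha+\epsilon+e$, where $e_i=\sum_j\langle X_{ij},\beta_j-\beta_j^\alpha\rangle$. By (A.1′), Lemma 1 and (4), $\mathbb E\|e\|_2^2\to0$. Put $W=rU^T(\epsilon+e)$. Given the covariates, $rU^T\epsilon$ is $N(0,\sigma^2C)$, and $\|rU\|^2\le c_4$. Hence

$$\|W-rU^T\epsilon\|_2=o_p(1),\qquad \|W\|_2=O_p(M^{1/2}). \tag{S2}$$

*Rate.* Let $h=\hat b-\alpha$ and $x=M^{-1/2}\|h\|_2$. The inequality $L_n(\hat b)\le L_n(\alpha)$ gives

$$c_3x^2\le\frac{h^TCh}M\le\frac{2rW^Th}M+\sum_{j\in\mathcal A}\{P_j(\alpha_j)-P_j(\hat b_j)\}, \tag{S3}$$

because $\alpha_j=0$ for $j\notin\mathcal A$. For $j\in\mathcal A$, the weights are $O_p(1)$ by (A.5), and $M^{-1}\|h_j\|_1\le cx$. Also, by Lemma 1 and (S1),

$$\|\alpha_j\|_K-\|\hat b_j\|_K\le\|\beta_j^\alpha\|_2+\lambda_2\|(\beta_j^\alpha)''\|_2-\|\hat\beta_j\|_2\le c(x+\lambda_2).$$

Thus $x^2\le O_p(1)\{(r+\lambda_1+\lambda_2)x+\lambda_2^2\}$, and so $x=O_p(r+\lambda_2)$. Since $\|\hat\beta_l-\beta_l\|_\infty\le\|h\|_2+cM^{-\delta}$, both rate statements follow. In particular, $\mathbb P(\mathcal A\subset\hat{\mathcal A})\to1$.

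*Selection.* The stationarity equation for (2) is

$$Ch=rW-\tfrac M2z,\qquad z_j\in\partial P_j(\hat b_j). \tag{S4}$$

By (S2) and the rate, it gives $M^{1/2}\|z\|_2=O_p(r+\lambda_2)$. The subgradient inequality and (S1) give

$$\|z_j\|_2\|\hat b_j\|_2\ge z_j^T\hat b_j\ge P_j(\hat b_j)\ge c^{-1}\lambda_2w_j^{(2)}M^{-1/2}\|\hat b_j\|_2.$$

So $\hat b_j\ne0$ implies $1\le cM^{1/2}\|z\|_2\|\check\beta_j\|_2^a/\lambda_2$. For $j\notin\mathcal A$, the right side is $O_p(r\rho^a/\lambda_2+\rho^a)=o_p(1)$. Hence $\mathbb P(\hat b_j\ne0)\to0$. ∎

### S1.4 Proof of Theorem 2

Since $(d+1)^{-1}\le\|v\|_2^2\le1$, condition (A.4) gives $\|u\|_2\le c$ and $\|u\|_1\le cM^{1/2}$. It also keeps $V_{lt}$ bounded away from zero and infinity. Condition (A.6) enters only through the next lemma.

**Lemma 2.** *Under (A.2)–(A.4) and (A.6), $\|u\|_1=O_p(1)$. If $\beta_l(t)\ne0$, then also $V_{lt}/\Sigma_{lt}\to1$ in probability.*

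*Proof.* Restrict all vectors and matrices to the blocks in $\mathcal A$. With probability tending to one, the eigenvalues of $C^0$ lie in $[c_3/2,2c_4]$. Then $G=I-C^0/(2c_4)$ has norm at most $\kappa=1-c_3/(4c_4)<1$, and

$$u^0:=(C^0)^{-1}v=\frac1{2c_4}\sum_{m\ge0}G^mv.$$

The vector $G^mv$ has Euclidean norm at most $\kappa^m$. It is supported in block $l$, within $qm$ indices of the support of $v$. Therefore

$$\|u^0\|_1\le c\sum_{m\ge0}\kappa^m(d+1+2qm)^{1/2}\le c.$$

The difference $u-u^0=C^{-1}(C^0-C)u^0$ has Euclidean norm $O_p(M^{-1/2})$, and hence $\ell_1$ norm $O_p(1)$. This proves the first claim.

Suppose that $\beta_l(t)\ne0$, and regard $\mathcal B$ as a set of indices in block $l$. By continuity of $\beta_l$, for each fixed $m$ the vector $G^mv$ is supported in $\mathcal B$ once $n$ is large. The geometric bound then gives $\|u_{\mathcal B^c}\|_2=o_p(1)$. The rows of $Cu=v$ indexed by $\mathcal B$ now give $\|u_{\mathcal B}-(C_{\mathcal{BB}})^{-1}v_{\mathcal B}\|_2=o_p(1)$. Multiplying by $\sigma^2v_{\mathcal B}^T$ yields $V_{lt}-\Sigma_{lt}=o_p(1)$. ∎

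We now derive an expansion that needs only the standing assumptions and (T$_0$). By Theorem 1, we may work on the event $\hat{\mathcal A}=\mathcal A$. There $h$ and $u$ are supported on $\mathcal A$, so $u^TCh=v^Th$. Multiplying (S4) by $u^T$ gives

$$\hat\beta_l(t)-\beta_l^\alpha(t)=ru^TW-\tfrac M2u^Tz. \tag{S5}$$

By (S2), $u^TW=Z+o_p(1)$, where $Z=ru^TU^T\epsilon$. Given the covariates, $Z$ is exactly $N(0,V_{lt})$.

For $j\in\mathcal A$ we have $\hat b_j\ne0$, so

$$\tfrac M2z_j=\tfrac12\lambda_1w_j^{(1)}s_j+\gamma_jM(\Phi+\lambda_2^2\Omega)\hat b_j,\qquad \|s_j\|_\infty\le1,\qquad \gamma_j=\frac{\lambda_2w_j^{(2)}}{2\|\hat b_j\|_K}.$$

Lemma 1, (S1) and Theorem 1 give $\|\hat\beta_j''\|_2=O_p\{1+M^2(r+\lambda_2)\}$. Since $M(r+\lambda_2)\to0$, it follows that $\lambda_2\|\hat\beta_j''\|_2=o_p(1)$. Hence $\|\hat b_j\|_K\to\|\beta_j\|_2$ in probability, and

$$\gamma_j/\lambda_2\xrightarrow{p}\tfrac12\|\beta_j\|_2^{-a-1}. \tag{S6}$$

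Moreover, $|u_j^T\Omega\hat b_j|\le cM^{3/2}\|\hat\beta_j''\|_2$ by the Cauchy–Schwarz inequality and (S1). Substituting these bounds in (S5), and using $M^{-\delta}=o(r)$, we obtain

$$\hat\beta_l(t)-\beta_l(t)=rZ-\sum_{j\in\mathcal A}\gamma_jMu_j^T\Phi\hat b_j+O_p(\lambda_1\|u\|_1+\theta)+o_p(r), \tag{S7}$$

where $\theta=\lambda_2^3M^{5/2}\{1+M^2(r+\lambda_2)\}$.

Under (i) or (ii) we have $(\lambda_1+\lambda_2)\|u\|_1=o_p(r)$, using Lemma 2 in case (ii). Since

$$|Mu_j^T\Phi\hat b_j|=M|\langle B^Tu_j,\hat\beta_j\rangle|\le\|u_j\|_1\|\hat\beta_j\|_\infty,$$

the sum in (S7) is $o_p(r)$. In both cases $\lambda_2=o(r)$, so (4) gives

$$\theta/r=O(M^{7/2}n^{-1}+M^6n^{-3/2})\to0.$$

Therefore $\hat\beta_l(t)-\beta_l(t)=rZ+o_p(r)$, which proves the theorem. ∎

### S1.5 Proofs of Example 1 and Proposition 2

*Example 1.* Bessel's inequality gives (A.1′). Write $U=H(I\otimes A)$, where row $i$ of $H$ lists the $\eta_{ijk}$ and $A_{km}=\langle\psi_k,B_m\rangle$. Then $A^TA=\Phi$, and by (S1) the eigenvalues of $M\Phi$ are bounded away from zero and infinity.

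The matrix $n^{-1}H^TH-R\otimes I$ has $O(M^2)$ entries, each with mean zero and variance $O(1/n)$. Its norm is therefore $O_p(\rho)$, which gives (5) and (A.4). Since $\Phi$ is banded and $\rho=o(1/M)$, condition (A.6) holds when $R=I$.

For the initial estimator, apply (S3) with the penalty $\lambda b_j^T\Omega b_j$ in place of $P_j$. By Lemma 1, $c_3x^2\le O_p(r)x+O(\lambda)$, so $x=O_p(\rho)$ when $\lambda=O(\rho^2)$. Given covariates for which $C$ is nonsingular, its coefficient vector is a nondegenerate Gaussian vector. Thus no block vanishes almost surely, and (A.5) holds.

*Proof of 1 and 2.* Here $M=O(n^{1/8})$ and $r+\lambda_2=o(n^{-1/4})$. Thus $M^2(r+\lambda_2)\to0$ and

$$\theta/r=O(\lambda_2^3n^{1/2}M^2)\to0.$$

Lemma 2 gives $\lambda_1\|u\|_1=o_p(r)$. By (5), $Cu=v$ and $\|\hat b\|_2=O_p(M^{1/2})$,

$$Mu^T\Phi\hat b=u^TC\hat b+O_p(\rho M^{1/2})=\hat\beta_1(t)+O_p(Mr).$$

Since $\gamma_1M=o_p(1)$, expansion (S7) becomes

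$$(1+\gamma_1)\{\hat\beta_1(t)-\beta_1(t)\}=-\gamma_1\beta_1(t)+rZ+o_p(r).$$

If $\beta_1(t)=0$, then $\hat\beta_1(t)/(rV_{1t}^{1/2})$ converges to $N(0,1)$, which has no atom at zero. If $\beta_1(t)\ne0$ and $\lambda_2/r\to\infty$, then $\gamma_1/r\to\infty$ in probability by (S6), while $Z=O_p(1)$. This proves both limits.

The choice $\lambda_1=r/\log n$, $\lambda_2=n^{-1/4}/\log n$ satisfies (T) for every $a$ and has $\lambda_2/r\to\infty$. For $a\le1$, condition (T) gives, for large $n$,

$$\lambda_2^2/r^2=\lambda_2^2n^{1/2}/\rho\ge\lambda_2^2n^{1/2}/\rho^a\to\infty.$$

*Proof of 3.* The first two limits in (T) are immediate. The other two ratios equal $n/(M^{5/2}\log n)$ and $n^{1/2}/(M\log n)^2$, and both diverge by (A.2) and (A.3). Theorem 2(i) applies. For large $n$, the set $\mathcal B$ contains every index of block $l$. By (5),

$$V_{lt}/\Sigma_{lt}\xrightarrow{p}(R^{-1})_{ll}=4/3.\qquad∎$$

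If the loss is $\frac12\|Y-Ub\|_2^2$, as in the main text of Cao et al. (2023), the penalty in (2) is multiplied by $2/n$. Part 1 uses only upper bounds on the penalty terms, so (O2) fails under that normalization too.

### S1.6 Proof of Theorem 3

By Theorem 1 and Lemma 1,

$$\sup\{|\hat b_{lk}-\beta_l(t)|:\ l,k,t\text{ with }B_k(t)\ne0\}\le\|h\|_2+c/M=o_p(M^{-1/2}). \tag{S8}$$

Work on the event that this supremum is at most $M^{-1/2}/2$, whose probability tends to one, and let $n$ be large.

If $t\in I_0(\beta_l)$, then $|\beta_l(t)|\le M^{-1/2}/2$. Every coefficient with $B_k(t)\ne0$ is then set to zero by (3). Thus $\hat\beta_l^\dagger$ vanishes on all of $I_0(\beta_l)$, which is $[0,1]$ when $l\notin\mathcal A$.

If $t$ is fixed and $\beta_l(t)\ne0$, then $|\beta_l(t)|>2M^{-1/2}$. Every coefficient with $B_k(t)\ne0$ is then kept, so $\hat\beta_l^\dagger(t)=\hat\beta_l(t)$ and $l\in\hat{\mathcal A}^\dagger$. This proves part 1. Part 2 follows from Theorem 2(ii) and Lemma 2.

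Finally, on the event $\hat{\mathcal A}=\mathcal A$, the error $h$ of the least squares refit satisfies $h_{\mathcal A}=r(C_{\mathcal{AA}})^{-1}W_{\mathcal A}$ and $h_{\mathcal A^c}=0$. By (S2), $\|h\|_2=O_p(\rho)=o_p(M^{-1/2})$, so (S8) still holds. Also $v^Th=ru^TW=rZ+o_p(r)$. The same argument and Lemma 2 give both parts without the condition $\lambda_2=o(r)$. ∎
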